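# The Optimal Size of Reduced Diode Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kron reduction turns a two-terminal nonlinear network into one edge, but the law of that edge need not be that of an available device. We determine the cost of reducing networks of exponential diodes when only given devices may be used. For two terminals and a fixed voltage range, relative accuracy $\varepsilon$ takes in the worst case $(1+o(1))\log(1/\varepsilon)/\log\rho$ edges, where $\rho$ is an explicit function of the range. Diode pairs in parallel attain this number. No other graph, and no finite catalogue of analytic passive resistors with positive slope, improves the constant. For $k\ge3$ terminals, order $\log^{k-1}(1/\varepsilon)$ edges are necessary in the worst case. This order suffices when the interior splits into pieces of bounded size.

## 1 Introduction

Kron reduction removes the interior ("central") nodes of a network and retains the relation between potentials and currents at its terminals ("boundary" nodes). For linear resistors the outcome has two useful properties [2]: its size depends only on the number of terminals, and it is again built from linear resistors. Van der Schaft, Besselink and Huijzer [1] gave conditions under which the first property survives for monotone nonlinear laws. In particular, a two-terminal network reduces to one edge. The second property is lost. Their example consists of two p-n diodes with law $I=e^V-1$ placed back to back, and the reduced edge has the law $I=\tanh(V/2)$. They ask for more insight into such reduced laws, and they raise the synthesis problem.

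This paper studies how far the two properties can be kept together for networks of these diodes. The reduced network may have any graph. Each of its edges carries a positive multiple of a law from a fixed finite catalogue. The catalogue contains the diode, and may contain any other real analytic laws that have positive slope and pass through the origin. The terminal currents must be reproduced with relative error $\varepsilon$, in the supremum norm over terminal potentials in a fixed interval $[0,R]$.

For two terminals, the worst-case number of edges needed as $\varepsilon\to0$ turns out to be

$$
(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\rho},\qquad 
\log\rho=\frac{\pi\,\mathsf K(\operatorname{sech}(R/2))}{2\,\mathsf K(\tanh(R/2))}. \tag{1}
$$

Here $\mathsf K(\kappa)$ is the complete elliptic integral of the first kind with modulus $\kappa$. Whatever the size of the original network, this number is attained by weighted copies of the example of [1], connected in parallel. The main point is the lower bound: in the worst case no other construction does better, even in the leading constant.

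For $k\ge3$ terminals we prove a lower bound of order $\log^{k-1}(1/\varepsilon)$. We match it for networks in which each connected group of central nodes meets a bounded number of edges.

Section 2 describes the responses of diode networks and then proves a general limitation of networks with few edges. Section 3 applies these results to two terminals (Theorem 3.1) and to more terminals (Theorem 3.5). Section 4 lists what remains open. Quoted theorems and two elementary lemmas are in the Appendix.

**Remark 1.1.** The closest earlier lower bounds concern three-terminal networks with a power law. Klimm, Pfetsch, Raber and Skutella [3] showed that exact reduction of gas networks needs unbounded size. For the laws $|y|^{p-2}y$, $p\neq2$, Chen [4] showed that relative energy error $\varepsilon$ can require order $\varepsilon^{-1/3}/\log(1/\varepsilon)$ edges of the same law. Both arguments use the singularity of the law at zero, so they do not apply to diodes. For power laws the two-terminal problem is trivial.

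Like [4], we compare a cube of attainable responses with the responses of small networks. A direct covering argument, as used there, would lose a constant factor in (1). We avoid this loss by continuing the response analytically in the edge weights and applying Warren's theorem [10].

## 2 Reduction within a catalogue of devices

### 2.1 Brief recall of nonlinear Kron reduction

Consider a connected directed graph without loops and with $k\ge2$ boundary nodes. Let $D$ be its incidence matrix, with row blocks $D_C$ and $D_B$ for the central and boundary nodes. Potentials $z=(z_C,z_B)$ give voltages $y=D^\top z$ (tail minus head) and currents $I_j=g_j(y_j)$. The laws $g_j$ are real analytic, with $g_j(0)=0$ and $g_j'>0$. Put

$$G_j(y)=\int_0^y g_j,\qquad K(z)=\sum_jG_j(y_j).$$

The function $K$ is strictly convex and coercive in $z_C$. Hence the current law $D_CI=0$ has a unique solution $z_C(z_B)$, which is analytic. By the maximum principle its entries lie between the smallest and largest entries of $z_B$. With $\widehat K(z_B)=K(z_C(z_B),z_B)$, the *response* of the network is

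$$J(z_B)=\frac{\partial\widehat K}{\partial z_B}(z_B)=D_BI .$$

It vanishes at $0$ and is invariant under a common shift of the potentials. For $k=2$ it has the form $J=(g(V),-g(V))$, where $V=z_1-z_2$ and $g$ is the *effective conductance*.

As shown in [1], the Hessian $H(z_B)$ of $\widehat K$ is the Schur complement of the Laplacian with weights $w_j=g_j'(y_j)$. Equivalently,

$$u^\top H(z_B)u=\min\Big\{\sum_jw_j(D^\top\zeta)_j^2:\ \zeta_B=u\Big\}. \tag{2}$$

Fix $R>0$, and put $\|J\|=\max\{|J_i(z_B)|:1\le i\le k,\ z_B\in[0,R]^k\}$.

**Definition 2.1.** A *catalogue* $\mathcal F$ is a finite set of real analytic functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$ and $f'>0$, one of which is $e^y-1$. An *$\mathcal F$-network* has laws $g_j=a_jf_j$, with $a_j>0$ and $f_j\in\mathcal F$. It is a *diode network* if every $f_j$ equals $e^y-1$. For a diode network $\mathcal N$, put

$$E_m(\mathcal N)=\inf_{\mathcal M}\frac{\|J_{\mathcal N}-J_{\mathcal M}\|}{\|J_{\mathcal N}\|},$$

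where $\mathcal M$ ranges over all $\mathcal F$-networks with the same boundary nodes and at most $m$ edges.

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $k$, $R$, $\mathcal F$, and on the bounds $M$ and $s$ where these occur.

Let $H_a$ be the matrix defined by (2) with weights $a_j$, and let $\sigma=\operatorname{tr}H_a$. Then $\sigma$ is nondecreasing in each $a_j$. On $[0,R]^k$ we have $|y_j|\le R$, so $c\le w_j/a_j\le C$ and

$$cH_a\preceq H(z_B)\preceq CH_a,\qquad c\sigma\le\|J\|\le C\sigma. \tag{3}$$

The second pair of inequalities follows from the first by integrating along segments from $0$. For the lower bound, integrate along the coordinate axes.

### 2.2 Diode networks

Let $S=\{V\in\mathbb C:|\operatorname{Im}V|<\pi\}$. Let $\mathcal P$ consist of the holomorphic functions on $S$ that are real on the real axis, vanish at $0$, and have nonnegative imaginary part when $\operatorname{Im}V>0$. By Theorem A.1, these are exactly the functions

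$$g(V)=\int_{[0,1]}\phi_t(V)\,d\mu(t),\qquad \phi_t(V)=\frac{e^V-1}{1-t+te^V}, \tag{4}$$

where $\mu$ is a finite nonnegative measure. Its total mass is $g'(0)$.

**Example 2.2.** Direct one diode from each of two boundary nodes to a central node. Give them the weights $a_1=\omega/(1-t)$ and $a_2=\omega/t$, where $\omega>0$ and $0<t<1$. The central potential satisfies $e^{z_0}=(a_1e^{z_1}+a_2e^{z_2})/(a_1+a_2)$, so the effective conductance is $\omega\phi_t$. The choice $\omega=t=\frac12$ gives the law $\tanh(V/2)$ of [1]. The functions $\phi_0$ and $\phi_1$ are single diodes. Thus a measure with $n$ atoms in (4) is realized by at most $2n$ diodes.

The next proposition is a tool for our upper bounds. The equation at one central node is a scalar case of Pálfia's generalized Karcher equation [6]. The use of iterated holomorphic maps is modelled on Belinschi and Bercovici [7].

**Proposition 2.3.** *Let $\Sigma=\{z\in\mathbb C:|\operatorname{Im}z|<\pi/2\}$. For a diode network, $\widehat K$ and $J$ extend holomorphically to $\Sigma^k$. For all $x\in\mathbb R^k$ and $u\in[-\frac12,\frac12]^k$, the function*

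$$\psi(V)=u^\top\big(J(x+Vu)-J(x)\big)$$

*belongs to $\mathcal P$.*

*Proof.* Fix a central node $v$, and let the potentials of its neighbours lie in $\Sigma$. With $X=e^{z_v}$, the current law at $v$ reads

$$A/X-BX=\Delta,$$

where

$$A=\sum_{j:\,v'\to v}a_je^{z_{v'}},\qquad B=\sum_{j:\,v\to v'}a_je^{-z_{v'}},\qquad \Delta=\sum_{j:\,v'\to v}a_j-\sum_{j:\,v\to v'}a_j .$$

Each of $A$ and $B$ is either an empty sum or lies in the open right half-plane.

We claim that exactly one solution $X$ lies in that half-plane, and that it is holomorphic in the neighbouring potentials. If one sum is empty, then $X=A/\Delta$ with $\Delta>0$, or $X=-\Delta/B$ with $\Delta<0$. Otherwise $X$ is a root of $BX^2+\Delta X-A$. No root lies on the imaginary axis, because $0$ is not a root and, for real $\eta\ne0$,

$$\operatorname{Im}\big(A/(i\eta)-i\eta B\big)=-\eta^{-1}\operatorname{Re}A-\eta\operatorname{Re}B\neq0 .$$

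For $A=B=1$ the roots are real and have opposite signs. By continuity there is always one simple root in each half-plane, which proves the claim.

Updating all central nodes simultaneously by $z_v\mapsto\log X$ therefore defines a holomorphic map $T(z_C,z_B)$ with entries in $\Sigma$. For real arguments $T$ is order preserving, and it sends a constant vector to the same constant.

Let $z_B$ be real, with entries in $[-\tau,\tau]$. The iterates of $T(\cdot,z_B)$ started at $-\tau\mathbf 1$ increase, and those started at $\tau\mathbf 1$ decrease. Both converge to the unique fixed point $z_C(z_B)$. Hence so do the iterates started at $0$.

The latter iterates are holomorphic functions of $z_B\in\Sigma^k$ with entries in $\Sigma$. The map $\tanh(z/2)$ identifies $\Sigma$ with the unit disc. By Montel's theorem a subsequence converges locally uniformly, and by the maximum modulus principle the limit again has entries in $\Sigma$. This extends $z_C$, and with it $\widehat K$ and $J$. The equation $D_CI=0$ persists by the identity theorem.

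Since $D$ is real and $|\operatorname{Im}y_j|<\pi$,

$$(\operatorname{Im}z_B)^\top\operatorname{Im}J=(\operatorname{Im}y)^\top\operatorname{Im}I=\sum_ja_je^{\operatorname{Re}y_j}\,\operatorname{Im}y_j\,\sin(\operatorname{Im}y_j)\ge0 .$$

At $z_B=x+Vu$, the left side equals $\operatorname{Im}V\cdot\operatorname{Im}\psi(V)$. ∎

For $k=2$, take $x=0$ and $u=(\frac12,-\frac12)$, so that $\psi=g$. Conversely, any measure in (4) can be approximated by measures with finitely many atoms. This gives an analogue of Foster's canonical form [5].

**Corollary 2.4.** *The effective conductance of every two-terminal diode network belongs to $\mathcal P$. Every member of $\mathcal P$ is a limit, uniformly on $[-R,R]$, of such effective conductances.*

### 2.3 Networks with few edges

We now turn to arbitrary $\mathcal F$-networks. Given test points $z^1,\dots,z^n\in[0,R]^k$, call $(J_k(z^1),\dots,J_k(z^n))$ the *test vector* of a network. Distances between test vectors are taken in the maximum norm.

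**Lemma 2.5.** *Let $M\ge1$, and let $m$ be large in terms of $k,R,\mathcal F,M$. For any test points there are at most $m^{Cm}$ polynomial maps $\mathbb R^m\to\mathbb R^n$, of degree at most $m^4$, with the following property. The test vector of every $\mathcal F$-network with at most $m$ edges and $\|J\|\le M$ lies within $e^{-m^2}$ of the image of one of these maps.*

*Proof.* There are at most $m^{Cm}$ choices for the graph and the laws $f_j$. Fix one choice, and write $a_j=e^{\theta_j}$.

*Step 1: bounding the weights.* We have $\partial\widehat K/\partial\theta_j=G_j(y_j)$. Differentiating with respect to $z_k$ gives

$$\frac{\partial J_k}{\partial\theta_j}=I_jt_j,\qquad t_j=\frac{\partial y_j}{\partial z_k}.$$

Here $t=D^\top\zeta$, where $\zeta$ is the minimizer in (2) for the $k$-th unit vector. Thus $|t_j|\le1$ and $w_jt_j^2\le H_{kk}\le C\sigma$.

Clearly $|I_j|\le Ca_j$. We also have $|I_j|\le k\|J\|$. To see this, let $y_j\neq0$, and consider the nodes whose potential is at least that of the higher end of edge $j$. All edges that join this set to its complement carry current outwards, and the total equals a sum of boundary currents.

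Together with (3), these estimates give

$$\Big|\frac{\partial J_k}{\partial\theta_j}\Big|\le Ce^{\theta_j},\qquad \Big|\frac{\partial J_k}{\partial\theta_j}\Big|\le C\sigma^{3/2}e^{-\theta_j/2}.$$

Initially $\sigma\le CM$. First lower every $\theta_j>m^3$ to $m^3$, which does not increase $\sigma$. Then raise every $\theta_j<-m^3$ to $-m^3$. By the second and first bounds respectively, the test vector moves by at most $Cme^{-m^3/2}$ in total. So we may assume that all $|\theta_j|\le m^3$.

*Step 2: continuation in the weights.* Fix such a $\theta$ and a test point. Let $y$ be the equilibrium voltages, and let $W=\operatorname{diag}(w_j)$. Define

$$\Pi=D_C^\top(D_CWD_C^\top)^{-1}D_CW,$$

with $\Pi=0$ if there are no central nodes.

All entries of $\Pi$ have modulus at most $1$, however unequal the weights are. Indeed, take the linear network with weights $W$ and merge its boundary nodes. Column $j$ of $\Pi$ lists the voltages produced by injecting a current $w_j$ across the ends of edge $j$. By the maximum principle, $|\Pi_{ij}|\le\Pi_{jj}$. Moreover $\Pi_{jj}\le1$, because $W^{1/2}\Pi W^{-1/2}$ is an orthogonal projection.

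For complex parameters $\theta+\xi$, seek voltages $y+u$ with $u\in\operatorname{im}D_C^\top$. Put

$$N_j(u,\xi)=\frac{e^{\xi_j}f_j(y_j+u_j)-f_j(y_j)}{f_j'(y_j)}-u_j .$$

The current law becomes $D_CW(u+N)=0$, which is equivalent to $u=-\Pi N(u,\xi)$. For $\|u\|_\infty\le m^{-2}$ and $\|\xi\|_\infty\le m^{-4}$, analyticity of the finitely many laws near $[-R,R]$ gives

$$|N_j(0,\xi)|\le Cm^{-4},\qquad |\partial N_j/\partial u_j|\le Cm^{-2}.$$

The matrix $\Pi$ has norm at most $m$ for the maximum norm. Hence, for large $m$, the map $u\mapsto-\Pi N(u,\xi)$ is a contraction of the ball $\|u\|_\infty\le m^{-2}$ into itself. Its fixed point is holomorphic in $\xi$, and for real $\xi$ it gives the equilibrium.

The test vector therefore extends holomorphically to the polydisc of radius $m^{-4}$ about $\theta$. It is bounded there by $Cme^{m^3}\le e^{2m^3}$.

*Step 3: Taylor expansion.* Cover the range of $\theta$ by at most $m^{Cm}$ cubes of side $m^{-4}$ with centres in that range. At each centre take the Taylor polynomial of total degree $m^4$. By Cauchy's estimate on complex lines, its error on the cube is at most $e^{2m^3}2^{-m^4}$. The errors from Steps 1 and 3 add up to less than $e^{-m^2}$. If there are fewer than $m$ edges, add dummy variables. ∎

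This yields the following criterion.

**Proposition 2.6.** *Let $M\ge1$, let $m$ be large in terms of $k,R,\mathcal F,M$, and let $m<n\le m^2$. Consider a family of diode networks with $\|J\|\le M$. Suppose that the closure of its set of test vectors contains an axis-parallel cube in $\mathbb R^n$ of side $\delta$, where $e^{-m^{3/2}}\le\delta\le1$. Then some member $\mathcal N$ of the family satisfies*

$$E_m(\mathcal N)\ge c\,\delta\,m^{-Cm/(n-m)}.$$

*Proof.* A competing network with $\|J\|>2M$ has relative error at least $1$. For the others, apply Lemma 2.5 with the bound $2M$.

Divide the cube into $L^n$ equal open subcubes, using $n(L+1)$ coordinate hyperplanes. Compose the defining affine functions of these hyperplanes with one of the polynomial maps. Different subcubes met by the image of the map give different strict sign patterns of the resulting $n(L+1)$ polynomials. By Theorem A.2, the image meets at most

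$$\big(4e\,m^3n(L+1)\big)^m\le(8em^5)^mL^m$$

subcubes. All the maps together therefore meet at most $m^{C_1m}L^m$ subcubes, for a constant $C_1$.

Take $L=\lfloor m^{C_1m/(n-m)}\rfloor+1$. Then some subcube is missed, and its centre is at distance at least $\delta/(2L)$ from every image. Choose $\mathcal N$ with test vector within $\delta/(8L)$ of this centre. For large $m$ we also have $e^{-m^2}\le\delta/(8L)$. Thus the test vector of every remaining competitor differs from that of $\mathcal N$ by at least $\delta/(4L)$. Dividing by $\|J_{\mathcal N}\|\le M$ gives the claim. ∎

## 3 Application to two-terminal and multi-terminal networks

### 3.1 Two boundary nodes

Let $\rho$ be as in (1), and let $\Omega$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. Lemma A.3 provides a conformal map $\Phi:\Omega\to S$ that is real on the real axis, fixes $0$, and maps $[-1,1]$ onto $[-R,R]$. On $\partial\Omega$ the Chebyshev polynomials satisfy

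$$\tfrac12(\rho^p-\rho^{-p})\le|T_p|\le\rho^p .$$

**Upper bound.** By Corollary 2.4, the task is one of rational interpolation in $e^V$. The construction goes back to Gonchar [8], and the error bound below is essentially Corollary 2.4 of Beckermann, Bisch and Luce [9]. We include a short proof.

Let $g\neq0$ be given by (4). If $\mu$ is supported on at most $n$ points, then $g$ is realized exactly by at most $2n$ diodes. Otherwise, let $s_1,\dots,s_{2n}$ be the zeros of $T_{2n}$, and put

$$x_i=e^{\Phi(s_i)},\qquad Q(t)=\prod_{i=1}^{2n}(1-t+tx_i).$$

The polynomial $Q$ is positive on $[0,1]$. The $n$-point Gauss rule for $d\mu/Q$ has nodes $t_l\in(0,1)$ and positive weights $\gamma_l$. It integrates each polynomial $Q(t)/(1-t+tx_i)$ exactly, since the degree is at most $2n-1$. Consequently

$$h=\sum_{l=1}^n\gamma_lQ(t_l)\,\phi_{t_l}$$

agrees with $g$ at the points $\Phi(s_i)$. By Example 2.2, $h$ is realized by $2n$ diodes.

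For $0\le\operatorname{Im}V<\pi$, all the numbers $(1-t+te^V)^{-1}$ have argument in $[-\operatorname{Im}V,0]$. Hence $g/(e^V-1)$ and $h/(e^V-1)$ are nonzero and have arguments in that interval. It follows that $\log(h/g)$ is holomorphic on $S$, with imaginary part in $(-\pi,\pi)$.

The function $F=\tanh\big(\frac14\log(h/g)\big)\circ\Phi$ is therefore bounded by $1$ on $\Omega$, and it vanishes at the zeros of $T_{2n}$. The maximum principle for $F/T_{2n}$ gives

$$|F|\le\frac{2}{\rho^{2n}-\rho^{-2n}}\quad\text{on }[-1,1].$$

Since $(h/g)\circ\Phi=\big((1+F)/(1-F)\big)^2$, we obtain, for all $n$ large in terms of $R$,

$$|h(V)-g(V)|\le9\rho^{-2n}|g(V)|,\qquad |V|\le R. \tag{5}$$

**Lower bound.** Choose an even integer $n$ with

$$\sqrt{m\log m}\le n-m\le\sqrt{m\log m}+2 .$$

The zeros of $T_{n+1}$ are $0$ and $n$ further points $s_1,\dots,s_n$. Choose test points in $[0,R]^2$ with voltages $V_i=\Phi(s_i)$, and put $\delta=\rho^{-n}/(2n+2)$.

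Given $v\in[0,\delta]^n$, let $P$ be the polynomial of degree at most $n$ with $P(0)=0$ and $P(s_i)=v_i$. By discrete orthogonality, its Chebyshev coefficients have modulus at most $2\delta$. Thus $|P|\le1$ on $\Omega$.

The function $f=P\circ\Phi^{-1}$ is bounded by $1$ on $S$, is real on the real axis, and vanishes at $0$. The maximum principle for bounded harmonic functions on a strip gives

$$\operatorname{Im}f(V)\ge-\frac{\operatorname{Im}V}{\pi},\qquad 0<\operatorname{Im}V<\pi .$$

Hence $g(V)=V+f(V)$ belongs to $\mathcal P$. It satisfies $g(V_i)=V_i+v_i$, and $|g|\le R+1$ on $[-R,R]$.

By Corollary 2.4, the closure of the test vectors of diode networks with $\|J\|\le R+2$ therefore contains a cube of side $\delta$. Proposition 2.6 provides a diode network with

$$E_m(\mathcal N)\ge c\,\frac{\rho^{-n}}{2n+2}\,m^{-Cm/(n-m)}\ge\rho^{-m}e^{-C\sqrt{m\log m}} .$$

Combining this with (5) for $n=\lfloor m/2\rfloor$, we have proved the following.

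**Theorem 3.1.** *Fix $R>0$ and a catalogue $\mathcal F$. For all sufficiently large $m$,*

$$\rho^{-m}e^{-C\sqrt{m\log m}}\ \le\ \sup_{\mathcal N}E_m(\mathcal N)\ \le\ 9\rho^{1-m},$$

*where the supremum is over all two-terminal diode networks. The upper bound is achieved by diode pairs and single diodes in parallel. In particular, the least $m$ for which every such network has $E_m(\mathcal N)\le\varepsilon$ is given by (1), for every catalogue.*

**Example 3.2.** As $R\to\infty$, we have $\log\rho\sim\pi^2/(2R+4\log2)$. The value $R=20$ corresponds to about half a volt at room temperature and gives $\log\rho\approx0.231$. Asymptotically, about ten elements per decimal digit of accuracy are then both sufficient and, in the worst case, necessary.

**Remark 3.3.** The upper bound extends to original networks whose edges carry any nonzero laws in $\mathcal P$. This includes linear resistors, since $V=\int_0^1\phi_t(V)\,dt$. Indeed, replace each edge by a diode network that approximates it as in Corollary 2.4. The potentials stay in $[0,R]$ and the equilibrium is unique, so the responses converge uniformly. Then apply (5) to a sufficiently close approximation.

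### 3.2 Three or more boundary nodes

Put $\ell=k-1$. A *block* of a network is either an edge between two boundary nodes, or a connected component of the graph induced on the central nodes together with all edges that meet it. The response of a network is the sum of the responses of its blocks.

The lower bound uses only *stars*. These are blocks with one central node and one diode directed to it from each boundary node.

**Lemma 3.4.** *For every $d\ge1$ there are $d^\ell$ test points such that the test vectors of parallel connections of stars with $\|J\|\le3e^R$ fill a cube of side at least $e^{-Cd}$.*

*Proof.* Write $\Gamma_d=\{1/d,2/d,\dots,1\}^\ell$. Let $0<r\le\min(1,e^R-1)$ be a constant, to be fixed below. To each $\eta\in\Gamma_d$ associate the test point with $z_k=0$ and $e^{z_i}=1+r\eta_i$ for $i\le\ell$.

Put $q=2\ell d$. For $b\in\frac1{2\ell}\Gamma_q$, put $b_k=1-\sum_{i\le\ell}b_i\ge\frac12$. Consider the star with weights $\omega b_i/b_k$, $i=1,\dots,k$. At a test point its central potential satisfies $e^{z_0}=1+r\,b^\top\eta$, where $b^\top\eta=\sum_{i\le\ell}b_i\eta_i$. Thus $J_k=\omega F_b(\eta)$, with

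$$F_b(\eta)=\frac1{1+r\,b^\top\eta}-1=\sum_{\alpha\neq0}\frac{|\alpha|!}{\alpha!}(-r)^{|\alpha|}b^\alpha\eta^\alpha .$$

Let $v\in\mathbb R^{\Gamma_d}$ with $\|v\|_\infty\le1$. Interpolate the values $v_\eta/\eta_1$ by Lemma A.4, and multiply the result by $\eta_1$. This gives a polynomial $P(\eta)=\sum p_\alpha\eta^\alpha$ of total degree at most $\ell d$, with

$$P(0)=0,\qquad P(\eta)=v_\eta\ \text{ on }\Gamma_d,\qquad \sum|p_\alpha|\le d(4e)^{\ell d}.$$

By Lemma A.4 again, there are unique real numbers $\lambda_b$ such that

$$\frac{|\alpha|!}{\alpha!}(-r)^{|\alpha|}\sum_b\lambda_bb^\alpha=p_\alpha,\qquad\alpha\in\{0,\dots,q-1\}^\ell .$$

They depend linearly on $v$. They satisfy $\sum|\lambda_b|\le C_0^d\,r^{-\ell d}$, where $C_0\ge1$ depends only on $\ell$.

The expansions of $\sum\lambda_bF_b$ and $P$ agree in all total degrees below $q$. On $[0,1]^\ell$, the remaining terms of each $F_b$ have a sum of modulus at most $r^q$. Hence

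$$\Big|\sum_b\lambda_bF_b(\eta)-v_\eta\Big|\le C_0^d\,r^{\ell d}\le\tfrac12,\qquad\eta\in\Gamma_d,$$

once we fix $r$ with $r^\ell\le1/(2C_0)$.

The linear map $v\mapsto(\sum_b\lambda_bF_b(\eta))_\eta$ is thus within $\frac12$ of the identity in operator norm. Consequently, every $v$ with $\|v\|_\infty\le1$ is represented exactly by some coefficients $\lambda_b$ with $\sum|\lambda_b|\le2C_0^dr^{-\ell d}$.

Now connect the stars in parallel, with

$$\omega_b=q^{-\ell}+\delta\lambda_b,\qquad \delta=\frac{q^{-\ell}r^{\ell d}}{4C_0^d}\ge e^{-Cd}.$$

The $\omega_b$ are positive and sum to at most $\frac32$. The diode weights therefore sum to at most $3$, and $\|J\|\le3e^R$. The test vector is a fixed vector plus $\delta v$. ∎

**Lower bound.** Take the least $d$ with $n=d^\ell\ge2m$. For large $m$, Lemma 3.4 and Proposition 2.6 give a parallel connection of stars with

$$E_m(\mathcal N)\ge c\,e^{-Cd}m^{-C}\ge\exp(-Cm^{1/\ell}).$$

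**Upper bound.** First consider any diode network, and note that $\sigma=\operatorname{tr}H(0)$. For real $x$ with $\|x\|_\infty\le R+2$, formula (2) gives $H(x)\preceq CH(0)$. Hence $|\widehat K(x)|$ and $\|J(x)\|_\infty$ are at most $C\sigma$.

For $u\in[-\frac12,\frac12]^k$, the function $\psi$ of Proposition 2.3 has a representing measure of mass $u^\top H(x)u\le C\sigma$. Since $|\phi_t(i\tau)|\le C$ for $0\le\tau\le2$,

$$|\widehat K(x+2iu)|=\Big|\widehat K(x)+i\int_0^2\big(\psi(i\tau)+u^\top J(x)\big)\,d\tau\Big|\le C\sigma .$$

By Cauchy's estimate, $J$ is bounded by $C\sigma$ on a fixed complex neighbourhood of $[-R,R]^k$.

Regard $J$ as a function of the $\ell$ differences $z_i-z_k\in[-R,R]$. Let $\Lambda J$ be its Chebyshev expansion, truncated at degree $d$ in each variable. The standard decay of the coefficients of a bounded holomorphic function gives

$$\|J-\Lambda J\|\le C\sigma e^{-cd}. \tag{6}$$

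Now suppose that every block has at most $s$ edges. Blocks that meet only one boundary node carry no current and may be discarded. Each other block, with response $J^\nu$ and trace $\sigma_\nu$, satisfies (6). Also $\sum_\nu\sigma_\nu=\sigma$.

The vectors $(\Lambda J^\nu,\sigma_\nu)$ lie in a space of dimension $k(d+1)^\ell+1$. By Carathéodory's theorem for cones, their sum is a positive combination of at most that many of them. Keep those blocks, and multiply their weights by the corresponding coefficients.

The new network has the same $\Lambda J$ and the same $\sigma$. By (6) and (3), its error is at most $C\|J\|e^{-cd}$. If necessary, restore connectedness by adding $k-1$ diodes of arbitrarily small weight between boundary nodes. The result has at most $C(d+1)^\ell$ edges. Choosing $d$ of order $m^{1/\ell}$ completes the proof of the following theorem.

**Theorem 3.5.** *Fix $k\ge3$, $R>0$, a catalogue $\mathcal F$, and $s\ge k$. For all sufficiently large $m$,*

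$$\exp\big(-Cm^{1/(k-1)}\big)\ \le\ \sup_{\mathcal N}E_m(\mathcal N)\ \le\ \exp\big(-cm^{1/(k-1)}\big),$$

*where the supremum is over diode networks with $k$ boundary nodes whose blocks have at most $s$ edges. Thus the worst-case size for this class is $\Theta(\log^{k-1}(1/\varepsilon))$. The lower bound already holds for parallel connections of stars, against reduced networks with arbitrary graphs.*

**Remark 3.6.** Parallel edges with the same law and orientation can be merged. A network with $p$ nodes therefore needs at most $|\mathcal F|p^2$ edges. Theorems 3.1 and 3.5 thus also force at least $c\log^{(k-1)/2}(1/\varepsilon)$ central nodes in the worst case, for small $\varepsilon$. In particular, no bounded number of central nodes permits exact reduction within a finite catalogue.

## 4 Outlook

The two bounds in Theorem 3.1 meet because both are governed by the strip $S$. Every effective conductance of a diode network is holomorphic in $S$. Conversely, every small bounded holomorphic perturbation of Ohm's law on $S$ that is real and vanishes at $0$ is a limit of such conductances. A network with a complicated graph has a complicated response, but Lemma 2.5 shows that it still has only one usable parameter per edge.

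Several questions remain. For $k\ge3$ we have not proved a matching upper bound when the blocks have unbounded size, and we do not know whether a power of $\log(1/\varepsilon)$ suffices there. The hard networks are found by counting, so explicit ones would be of interest. For two terminals, the optimal number of central nodes lies between the orders $\sqrt{\log(1/\varepsilon)}$ and $\log(1/\varepsilon)$. Finally, the lower bounds concern a fixed voltage range and a fixed finite catalogue. They do not cover reduced networks whose laws may be chosen freely, as in [1].

## Appendix

The first result is the classical representation of operator monotone functions, written in the variable $x=e^V$. See [11, Chapter V] and [6, Corollary 2.1].

**Theorem A.1.** *Let $f$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$, with $f(1)=0$. Then $\operatorname{Im}f\ge0$ on the upper half-plane if and only if*

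$$f(x)=\int_{[0,1]}\frac{x-1}{1-t+tx}\,d\mu(t)$$

*for a finite nonnegative measure $\mu$.*

**Theorem A.2** (Warren [10]). *Consider $p\ge m$ real polynomials in $m$ variables, each of degree at most $d\ge1$. On the set where none of them vanishes, they take at most $(4edp/m)^m$ different sign patterns.*

The following conformal map is classical. Hale and Trefethen [12] use it for quadrature.

**Lemma A.3.** *There is a conformal map $\Phi:\Omega\to S$ that is real on the real axis, fixes $0$, and maps $[-1,1]$ onto $[-R,R]$.*

*Proof.* Put $\kappa=\tanh(R/2)$, $\mathsf K=\mathsf K(\kappa)$ and $\mathsf K'=\mathsf K(\sqrt{1-\kappa^2})$. Then $\log\rho=\pi\mathsf K'/(2\mathsf K)$. The map $(2\mathsf K/\pi)\arcsin$ takes the upper half of $\Omega$ onto the rectangle $(-\mathsf K,\mathsf K)\times(0,\mathsf K')$. The map $\kappa\operatorname{sn}(\cdot,\kappa)$ takes this rectangle onto the upper half-plane.

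The composite sends $\Omega\cap\mathbb R$ onto $(-1,1)$, sends $[-1,1]$ onto $[-\kappa,\kappa]$, and fixes $0$. Extend it by Schwarz reflection and compose with $2\operatorname{artanh}$. ∎

**Lemma A.4.** *The matrix $(\eta^\alpha)$, indexed by $\eta\in\Gamma_q$ and $\alpha\in\{0,\dots,q-1\}^\ell$, is invertible. The moduli of the entries of its inverse sum to at most $(4e)^{\ell q}$.*

*Proof.* For $\ell=1$, the entries of the inverse are the coefficients of the Lagrange polynomials. For the node $j/q$, their moduli sum to at most

$$\frac{(2q)^{q-1}}{(j-1)!\,(q-j)!}.$$

Summing over $j$ gives $4^{q-1}q^q/q!\le(4e)^q$. The general matrix is an $\ell$-fold Kronecker power of this one. ∎
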